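# Who Works with Whom? A Short Proof for the Authorship Dilemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** How does the credit given to first authors determine who collaborates with whom? Ackerman and Brânzei studied this question in a game where agents work alone or in pairs and a project of weight $w$ earns $w^d$, with $d>1$. For indivisible budgets and two types of agents, they identified ranges of the first author's share in which every pairwise stable outcome has only same-layer collaborations, only cross-layer collaborations, or none.

We prove their theorem in a few lines by comparing joint work with working alone. The argument also counts the collaborations in each range, and leads to the exact shares at which each kind of collaboration can occur in some stable outcome. For indivisible budgets of arbitrary sizes, it gives a short proof of their result that the worst case of free riding occurs under contribution-based ordering.

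## 1 Introduction

A convention for ordering authors is a rule for dividing credit, and researchers take this rule into account when choosing partners. When do they choose partners of their own strength? When do strong researchers pair with weaker ones? When does everyone work alone?

Ackerman and Brânzei [2] addressed these questions through the *academic game*. Their main structural result, Theorem 1 of [2], concerns heavy and light agents who each have one indivisible budget. It gives a range of the first author's share for each of the three patterns. The only proof we know is the original one. It has three lemmas, two of which each examine four configurations of two projects and find a deviation from each.

Our goal is to show that the theorem can be proved without comparing one partner with another. It is enough to ask whether two agents would rather work together or alone.

### 1.1 Our Contributions

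Throughout, budgets are indivisible, projects have at most two authors, and rewards are $w^d$ with $d>1$.

We attach to each pair of agents an interval of credit shares, determined by the ratio of their weights. The pair can be part of a stable outcome only if the first author's share lies in this interval. With two types of agents there are just two intervals, and the theorem follows by locating the share relative to them. The proof also gives the maximum number of collaborations, which the appendix of [2] asserts in addition to the theorem. It uses no result of [2].

We then show that the two intervals are exact: every admissible share in an interval supports the corresponding collaboration in some game with at most four agents.

Finally, we reprove the free riding theorem of [2], which compares worst cases over all weights. The same intervals and one application of the Cauchy–Schwarz inequality replace the original analysis of a derivative.

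### 1.2 Related Work

The model and the statements of Theorems 1 and 3 are due to Ackerman and Brânzei [2]. The inequalities that compare joint and solo work also appear in their appendix, among the other deviations. Our observation is that these inequalities suffice for the whole theorem.

The underlying principle is standard in matching theory: a stable matching uses only mutually acceptable pairs, and leaves no two agents unmatched who would both gain by pairing. See Gusfield and Irving [4], and Abeledo and Isaak [1] for the graph of acceptable pairs.

Engers, Gans, Grant, and King [3] model author order as the result of bargaining. Handfield and Zollman [5] study a different two-author model in which collaboration fails when either the main contributor or the second contributor prefers to publish alone. These two failures correspond to the two ends of our intervals.

The inequality $2^{-x}+2^{-1/x}\le 1$ for $x>0$, which underlies the free riding result, is a known problem with calculus solutions [6]. Applying Cauchy–Schwarz to a power series is a standard technique, and we claim no novelty for that step.

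## 2 Model

We recall the game of [2] for indivisible budgets. There are finitely many agents, and agent $i$ has a weight $w_i>0$. Each agent invests the entire weight in one project, either alone or with one partner.

### 2.1 Reward Function

The weight of a project is the sum of its authors' weights. A project of weight $w$ earns $w^d$, where $d>1$ is fixed. A sole author keeps the whole reward. In a pair, the heavier agent is listed first and receives the fraction $\phi$ of the reward, and the other agent receives $1-\phi$.

The share $\phi\in[\frac12,1)$ is the same for all projects. The case $\phi=\frac12$ is *alphabetical ordering*, and $\phi>\frac12$ is *contribution-based ordering*.

### 2.2 Coalition Structures

A *coalition structure* is a partition of the agents into singletons and ordered pairs of authors. We write $u_i$ for the reward of agent $i$.

**Definition 1.** A coalition structure is *pairwise stable* if:

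- **(S1)** $u_i\ge w_i^d$ for every agent $i$;
- **(S2)** for all distinct $i,j$ with $w_i\ge w_j$, we have $u_i\ge\phi(w_i+w_j)^d$ or $u_j\ge(1-\phi)(w_i+w_j)^d$.

When $w_i=w_j$, one may allow both orders of the authors or only the order chosen by a fixed tie-breaking rule. All our proofs hold under either convention.

## 3 Indivisible Budgets

### 3.1 Research Quality

We start with a single pair. For agents with $w_i\ge w_j$, where $i$ would be listed first, put $p=w_i/(w_i+w_j)$ and define their *interval* as

$$I(p)=\left[\,p^d,\ 1-(1-p)^d\,\right].$$

**Lemma 1.** *In every pairwise stable coalition structure:*

- *(a) if $i$ and $j$ collaborate, then $\phi\in I(p)$;*
- *(b) if $\phi$ is in the interior of $I(p)$, then $i$ and $j$ do not both work alone.*

*Proof.* In units of $(w_i+w_j)^d$, the two agents earn $\phi$ and $1-\phi$ together, and $p^d$ and $(1-p)^d$ alone. So neither loses by collaborating exactly when $\phi\in I(p)$, and both strictly gain exactly when $\phi$ is interior. Now (a) follows from (S1), and (b) from (S2). ∎

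Now suppose there are $h$ *heavy* agents of weight $1$ and $\ell$ *light* agents of weight $\lambda\in(0,1)$. A collaboration is *same-layer* if its authors have equal weights, and *cross-layer* otherwise. These have $p=\frac12$ and $p=\frac1{1+\lambda}$ respectively, so their intervals are

$$S=\left[\frac1{2^d},\ 1-\frac1{2^d}\right],\qquad C=\left[\frac1{(1+\lambda)^d},\ 1-\Big(\frac{\lambda}{1+\lambda}\Big)^d\right].$$

The next statement is Theorem 1 of [2], with the numbers of collaborations made explicit.

**Theorem 1.** *In a game with indivisible budgets, $h$ heavy agents and $\ell$ light agents, the following hold for every pairwise stable coalition structure.*

1. *All collaborations are same-layer if*
$$\frac{(1+\lambda)^d}{2^d+(1+\lambda)^d}<\phi<\min\left(1-\frac1{2^d},\ \frac1{(1+\lambda)^d},\ \frac{2^d}{2^d+(1+\lambda)^d}\right).$$
*There are then $\lfloor h/2\rfloor$ heavy pairs and $\lfloor \ell/2\rfloor$ light pairs.*

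2. *All collaborations are cross-layer if*
$$\max\left(1-\frac1{2^d},\ \frac1{(1+\lambda)^d},\ \frac{2^d}{2^d+(1+\lambda)^d}\right)<\phi<1-\Big(\frac\lambda{1+\lambda}\Big)^d.$$
*There are then $\min(h,\ell)$ pairs.*

3. *There is no collaboration if*
$$1-\frac1{2^d}<\phi<\frac1{(1+\lambda)^d}\qquad\text{or}\qquad \phi>\max\left(1-\frac1{2^d},\ 1-\Big(\frac\lambda{1+\lambda}\Big)^d\right).$$

*Proof.* By Lemma 1(a), a same-layer pair requires $\phi\in S$ and a cross-layer pair requires $\phi\in C$. In Case 1, $\phi$ lies below $C$. In Case 2, it lies above $S$. In Case 3, it lies outside both. This proves the three claims about the kinds of collaboration.

For the counts, apply Lemma 1(b). In Case 1, $\phi$ is interior to $S$, since $\phi\ge\frac12>2^{-d}$. So each layer has at most one agent working alone, and the others are paired within that layer. In Case 2, $\phi$ is interior to $C$. So some layer has no agent working alone, and all its agents are paired with agents of the other layer. ∎

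The proof never uses the bounds with denominator $2^d+(1+\lambda)^d$, and these are in fact redundant. The lower bound in Case 1 is less than $\frac12$. The fraction $\frac{2^d}{2^d+(1+\lambda)^d}$ is the mediant of $\frac{2^d-1}{2^d}$ and $\frac1{(1+\lambda)^d}$, so it lies between them and changes neither the minimum nor the maximum.

The intervals $S$ and $C$ cannot be narrowed. The proof of this is given in the appendix.

**Theorem 2.** *Fix $d>1$, $\lambda\in(0,1)$ and $\phi\in[\frac12,1)$. Some game with indivisible budgets of weights $1$ and $\lambda$ has a pairwise stable coalition structure containing a same-layer collaboration if and only if $\phi\in S$. The same holds for cross-layer collaborations with $C$ in place of $S$. Four agents suffice in both cases.*

**Example 1.** Let $d=2$ and $\lambda=\frac14$, so that $S=[0.25,0.75]$ and $C=[0.64,0.96]$. The collaborations that can occur in stable coalition structures are as follows.

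| First author's share | Possible collaborations |
|---|---|
| $0.5\le\phi<0.64$ | same-layer only |
| $0.64\le\phi\le0.75$ | both kinds |
| $0.75<\phi\le0.96$ | cross-layer only |
| $0.96<\phi<1$ | none |

**Remark 1.** The proof of Theorem 1 also avoids a small gap in [2]. The first lemma of that appendix uses a deviation by two light agents which requires $\phi>\frac{(1+\lambda)^d}{(2\lambda)^d+(1+\lambda)^d}$. This does not follow from the hypothesis: in Example 1 the bound is $\frac{25}{29}$, while Case 1 has $\phi<\frac{16}{25}$. The theorem is unaffected, because the configuration in question contains a cross-layer pair and is already excluded by (S1).

**Remark 2.** It is observed in [2] that alphabetical ordering maximizes the number of *hard projects*, meaning those with two heavy authors. Case 1 gives this when $(1+\lambda)^d<2$, and a direct argument covers every $\lambda$. At $\phi=\frac12$, a heavy agent outside a hard project earns $1$ or $\frac12(1+\lambda)^d$, and both are less than $\frac12\cdot2^d$. By (S2), there is at most one such agent.

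### 3.2 Free Riding

We now allow arbitrary weights. The *free riding index* of an agent is that agent's fraction of the project's credit minus that agent's fraction of its weight [2]. It equals $0$ for a sole author, $\phi-p$ for a first author, and $p-\phi$ for a second author.

The following gives Theorem 3 of [2]. As in the proof there, $d$ is fixed and the worst case is taken over all weights.

**Theorem 3.** *Fix $d>1$ and consider games with indivisible budgets of arbitrary sizes. Under alphabetical ordering, every free riding index in a pairwise stable coalition structure is at most $2^{-1/d}-\frac12$. Under contribution-based ordering with $\phi=1-2^{-d}$, some game has a pairwise stable coalition structure with the strictly larger index $\frac12-2^{-d}$.*

*Proof.* If $\phi=\frac12$, Lemma 1(a) gives $p^d\le\frac12$ for every collaborating pair. Its two indices $\pm(p-\frac12)$ are therefore at most $2^{-1/d}-\frac12$, which is positive.

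If $\phi=1-2^{-d}$, take two agents of weight $1$ working together. They earn $2^d-1$ and $1$, so (S1) holds. Both earn at least the second author's reward $(1-\phi)2^d=1$, so (S2) holds. The first author's index is $\frac12-2^{-d}$.

It remains to show that $2^{-d}+2^{-1/d}<1$. Write $2^x-1=\sum_{k\ge1}c_kx^k$, where $c_k=(\ln2)^k/k!>0$ and $\sum_{k\ge1}c_k=1$. By Cauchy–Schwarz,

$$(2^d-1)(2^{1/d}-1)=\Big(\sum_{k\ge1}c_kd^{k}\Big)\Big(\sum_{k\ge1}c_kd^{-k}\Big)>\Big(\sum_{k\ge1}c_k\Big)^2=1.$$

The inequality is strict because the ratio $d^{2k}$ of corresponding terms is not constant. Expanding gives $2^{d+1/d}>2^d+2^{1/d}$, and dividing by $2^{d+1/d}$ completes the proof. ∎

## 4 Discussion

In the three ranges of Theorem 1, the graph of acceptable pairs is respectively a disjoint union of two cliques, a complete bipartite graph, and an empty graph. In each of these graphs, every maximal matching has maximum size. This is why the agents' preferences among acceptable partners play no role in the proof.

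Lemma 1 applies to any number of layers, although with more layers maximal matchings may have different sizes. It would be interesting to find a similarly short treatment of discrete budgets. There an agent may accept a loss on one project in return for a gain on another, so projects can no longer be examined one at a time.

## Appendix

Here we prove that the two intervals are exact. This is not needed for Theorem 1.

**Theorem 2** (restated). *Fix $d>1$, $\lambda\in(0,1)$ and $\phi\in[\frac12,1)$. Some game with indivisible budgets of weights $1$ and $\lambda$ has a pairwise stable coalition structure containing a same-layer collaboration if and only if $\phi\in S$. The same holds for cross-layer collaborations with $C$ in place of $S$. Four agents suffice in both cases.*

*Proof.* Necessity is Lemma 1(a). For sufficiency, let $\phi\in S\cup C$ and build a game and a coalition structure as follows.

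- Start with one heavy agent.
- If $\phi\in C$, add a light agent and pair it with the heavy agent.
- If $\phi\in S$, add two further light agents and pair them with each other.

The share $\phi$ lies in the interval of every pair formed, so (S1) holds by the computation in Lemma 1. We check (S2) for the two kinds of pair in this game.

*The heavy agent and a light agent.* If $\phi\in C$, the heavy agent already earns $\phi(1+\lambda)^d$. Otherwise $\phi\in S$. Since $\frac{\lambda}{1+\lambda}<\frac12$, the right endpoint of $S$ is below that of $C$, so $\phi$ must lie below $C$. The heavy agent then earns $1>\phi(1+\lambda)^d$.

*Two light agents.* Each light agent earns $(1-\phi)(1+\lambda)^d$, $\phi(2\lambda)^d$, or $(1-\phi)(2\lambda)^d$. All three are at least $(1-\phi)(2\lambda)^d$, the reward of the second author in a light pair.

Hence the coalition structure is pairwise stable. It has at most four agents, and it contains a same-layer pair if $\phi\in S$ and a cross-layer pair if $\phi\in C$. ∎
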